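# The Price of Error Bars for Stochastic Gradient Descent on Convex Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Two runs of stochastic gradient descent (SGD) make different predictions. We determine how many samples it takes to learn the law of this difference, uniformly over smooth convex problems and with no lower bound on the curvature. For tail-averaged SGD with $N$ steps of size $\gamma$ on objectives with bounded fourth derivatives, the answer at any fixed accuracy is of order $\min\{\gamma^{-2},N,(\gamma N)^3\}$. We also find the answer for every other integer order of smoothness. For $N^{-2/3}\le\gamma\le N^{-1/2}$, no method improves on independent full reruns by more than a constant factor. Away from this window, a few short runs suffice. The upper bounds follow from two Berry–Esseen theorems that remove strong convexity from Ruppert–Polyak normality. Both give uniformly valid $t$-intervals at the cost of one run, and one extends to logistic regression with an arbitrary bounded design in any dimension. For the usual step sizes $j^{-\alpha}$, we show that full reruns are optimal for every $\alpha\in(1/2,1)$.

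## 1. Introduction

SGD minimizes an expected loss $f(\theta)=\mathbb E f(\theta,Z)$ through the recursion
$$\theta_j=\theta_{j-1}-\gamma\, g(\theta_{j-1},Z_j),\qquad j=1,\dots,N, \tag{1}$$
where $g$ is the gradient of the loss and the $Z_j$ are independent samples. Its output is random, so a user wants to know how far a prediction would move if training were repeated.

Su and Zhu (2023) open with this question. They measure the variability of logistic regression predictions by running SGD 500 times, and they propose HiGrad, a tree of SGD threads, to obtain prediction intervals from the budget of one run. Their guarantee is a limit for a fixed objective with a positive definite Hessian. It takes effect once the iterates have equilibrated along the flattest direction, and the user does not know when that happens. In their real data example, coverage is poor for a fraction of the test points, which they attribute to too few epochs.

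We ask when the reruns can be avoided if nothing is known about the curvature. The answer depends on the step size. For $\gamma=N^{-\alpha}$ and bounded fourth derivatives, it is as follows.

| Exponent | Samples necessary and sufficient | An optimal method |
|---|---|---|
| $0<\alpha<1/2$ | $N^{2\alpha}$ | short runs with the same step size |
| $1/2\le\alpha\le2/3$ | $N$ | full reruns |
| $2/3<\alpha\le1$ | $N^{3-3\alpha}$ | short runs with a larger step size |

In the middle row, accuracy $\varepsilon$ costs order $N/\varepsilon^2$ samples, even with unlimited computation. Hence no method that sees only the $N$ training samples is uniformly consistent there. This row contains the minimax step size $N^{-1/2}$ of stochastic convex optimization. In the other two rows, the SGD average is close to normal uniformly over the class. Large steps make the chain mix on every convex landscape. Small steps keep it in a region where convexity forces a linear approximation to hold.

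Inference for SGD rests on the normality theorem of Ruppert (1988) and Polyak and Juditsky (1992). Methods built on it include batch means (Chen et al., 2020; Wei et al., 2026), the online bootstrap (Fang et al., 2018), and parallel runs (Zhu et al., 2024). Rates of normal approximation appear in Shao and Zhang (2022), Sheshukova et al. (2025), and Agrawalla et al. (2025), and lower bounds on such rates in Belomestny et al. (2026). Constant step sizes are treated by Dieuleveut et al. (2020) and Li et al. (2026). All of these need positive curvature at the minimizer. Yu et al. (2021) prove normality for a fixed dissipative objective and a fixed step size, and Dereich and Kassing (2023) for a fixed manifold of minima. Zhang et al. (2026) find nonlinear diffusion limits for the stationary law at flat minima. Ahn et al. (2022) study how small run-to-run deviations can be made. To our knowledge, the cost of estimating their law has not been determined, and no normal approximation for averaged SGD was known to hold uniformly over smooth convex objectives.

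Section 2 states the main results and explains the thresholds. Section 3 derives $t$-intervals. Section 4 covers generalized linear models and decaying step sizes, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2. Learning the Rerun Law

### 2.1 Problem statement

Let $\xi(\theta)=g(\theta,Z)-\nabla f(\theta)$, with covariance $\Sigma(\theta)$. Fix $A\ge1$ and an integer $k\ge2$. The class $\mathcal P_k$ consists of the problems satisfying the following two assumptions.

**Assumption 1 (Objective).** Each $f(\cdot,z)$ is convex on $\mathbb R^d$ with an $A$-Lipschitz gradient, and $\|\theta_0\|\le A$. The function $f$ has a minimizer $\theta^*$, and $f(\theta)\ge f(\theta^*)+1$ when $\|\theta\|\ge A$. Its derivatives of orders $3,\dots,k$ are continuous with operator norm at most $A$.

**Assumption 2 (Noise).** For all $\theta,b\in\mathbb R^d$,
$$\mathbb E e^{\|\xi(\theta)\|/A}\le2,\qquad \Sigma(\theta)\succeq I/A,\qquad \mathrm{KL}\big(\xi(\theta)+b\,\big\|\,\xi(\theta)\big)\le A\|b\|^2 .$$

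The Hessian may vanish, and the minimizer need not be unique. The first two noise conditions imply $\mathbb E\|\xi\|^2\le2A^2$ and $d\le2A^3$. The third holds, for example, if the noise has an independent $\mathcal N(0,I/(2A))$ component. It is needed only for large steps.

Throughout, $c,C,\gamma_0>0$ depend only on $A$ unless stated otherwise, and run lengths are multiples of four. The output and the *horizon* of a run are
$$\bar\theta=\frac2N\sum_{j>N/2}\theta_j,\qquad \Gamma=\gamma N .$$
Let $\bar\theta'$ come from an independent run. The *rerun law* at a test point $x$ is
$$F_x(u)=\mathbb P\big(x^\top(\bar\theta-\bar\theta')\le u\big).$$
Its quantiles give the ideal prediction intervals for $x^\top\bar\theta'$ around $x^\top\bar\theta$.

A procedure with budget $B$ knows the loss $f(\cdot,\cdot)$ and $\theta_0,\gamma,N$. It receives $B$ samples, may use them in any way, and returns an estimate $\widehat F_x$ for every $x$. Its *risk* is $\mathbb E\|\widehat F_x-F_x\|_\infty$, where $x\sim\mathcal N(0,I_d)$ is an independent test point, as in the simulations of Su and Zhu (2023). Let $B_k(\varepsilon)$ be the least budget for which some procedure has risk at most $\varepsilon$ on all of $\mathcal P_k$.

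### 2.2 Pilot threads

Choose a length $n\le N$ and a step size $\gamma'$. Run $T$ independent pairs of SGD threads from $\theta_0$ with these parameters, giving outputs $\bar\theta^{(i)}$ and $\bar\theta^{(i)\prime}$. Let $\widehat F_x$ be the empirical distribution function of
$$\sqrt{n/N}\;x^\top\big(\bar\theta^{(i)}-\bar\theta^{(i)\prime}\big),\qquad i=1,\dots,T. \tag{2}$$
This takes $2Tn$ samples, one gradient per sample, and $O(Td)$ memory.

We use two choices of $\gamma'$. The choice $\gamma'=\gamma$ is subsampling (Politis and Romano, 1994), which Blanchet et al. (2026) apply to strongly convex SGD. The choice $\gamma'=\Gamma/n$ preserves the horizon, in the spirit of diffusion approximations (Li et al., 2017).

### 2.3 Normality without curvature

Write $d_K(Y)=\sup_u|\mathbb P(Y\le u)-\Phi(u)|$, where $\Phi$ is the standard normal distribution function. Put $q=4$ if $k=3$ and $q=3$ if $k\ge4$.

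Let $\vartheta$ solve the gradient flow $\vartheta'=-\nabla f(\vartheta)$ with $\vartheta(0)=\theta_0$. Let $p$ solve
$$p'(t)=\nabla^2f(\vartheta(t))\,p(t)-x\,\mathbf 1\{t>\Gamma/2\},\qquad p(\Gamma)=0. \tag{3}$$
Define
$$\theta^\dagger=\frac2\Gamma\int_{\Gamma/2}^\Gamma\vartheta\,dt,\qquad v_x=\frac4\Gamma\int_0^\Gamma p^\top\Sigma(\vartheta)\,p\,dt .$$
Both depend on $(\gamma,N)$ only through $\Gamma$. The standard bound for convex gradient flows gives $f(\theta^\dagger)-f(\theta^*)\le C/\Gamma$.

**Theorem 1 (Small steps).** *Let $k\ge3$ and $1/N\le\gamma\le1/A$. For every problem in $\mathcal P_k$ and every $x\neq0$, we have $v_x\ge c\|x\|^2$ and*
$$d_K\Big(\sqrt{N/v_x}\;x^\top(\bar\theta-\theta^\dagger)\Big)\le C\,(\Gamma^q/N)^{1/4}.$$

The next theorem concerns a tree of SGD *segments*. Each segment uses fresh samples and starts at the last iterate of its parent. The root starts after a burn-in. A tree with one segment covers $\bar\theta$.

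**Theorem 2 (Large steps).** *Let $\gamma\le\gamma_0$. For every problem in $\mathcal P_2$, the chain (1) has a unique stationary law, whose mean $\theta_\gamma$ satisfies $f(\theta_\gamma)-f(\theta^*)\le C\gamma$. There is a nonzero matrix $V\succeq0$, depending only on the problem and $\gamma$, with the following property.*

*Take a tree with $J$ segments, of lengths $n_s\ge n$ and with averages $\bar\theta^s$, after a burn-in of at least $n$ steps. If $\sum_sa_s^2=1$ and $\varrho_x:=x^\top Vx/(\|V\|\|x\|^2)>0$, then*
$$d_K\Big((x^\top Vx)^{-1/2}\sum_sa_s\sqrt{n_s}\;x^\top(\bar\theta^s-\theta_\gamma)\Big)\le C_J\,(\varrho_x^2\gamma^2n)^{-1/5}.$$
*For $x\sim\mathcal N(0,I_d)$, the right side has mean at most $C_J(\gamma^2n)^{-1/5}$. The constants $C_J$ depend only on $A$ and $J$.*

### 2.4 Optimality

Set
$$Q=\min\{\gamma^{-2},\,N,\,\Gamma^q\},$$
omitting the last entry when $k=2$. The following is our main result.

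**Theorem 3 (Sample complexity).** *Let $k\ge2$, and let $A$ exceed a constant depending on $k$. For $1/N\le\gamma\le\gamma_0$ and $\varepsilon\le1/64$,*
$$c\,Q\,\varepsilon^{-2}\;\le\;B_k(\varepsilon)\;\le\;C\,\varepsilon^{-2}\min\{N,\,Q\varepsilon^{-5}\}.$$
*The procedure (2) attains the upper bound. When $\gamma\le N^{-1/2}$, it does so for every fixed $x$. The lower bound already holds in dimension one with Gaussian noise.*

Thus $B_k(\varepsilon)\asymp Q$ for each fixed $\varepsilon$, and $B_k(\varepsilon)\asymp N/\varepsilon^2$ whenever $Q=N$. For $\gamma=N^{-\alpha}$, the window in which $Q=N$ is $[1/2,1]$ for $k=2$, $[1/2,3/4]$ for $k=3$, and $[1/2,2/3]$ for all $k\ge4$.

*Proof of the upper bound.* Take $T=\lceil C\varepsilon^{-2}\rceil$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\widehat F_x$ has expected distance at most $\varepsilon/2$ from the distribution function of (2). If $(n,\gamma')=(N,\gamma)$, that function is $F_x$. This gives the bound $CN\varepsilon^{-2}$.

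Now let $n$ be the least multiple of four above $CQ\varepsilon^{-5}$, and suppose $n<N$. If $Q=\gamma^{-2}$, take $\gamma'=\gamma$. By Theorem 2, both (2) and $x^\top(\bar\theta-\bar\theta')$ are within $C(Q/n)^{1/5}$ of $\mathcal N(0,4x^\top Vx/N)$ in Kolmogorov distance, on average over $x$. If $Q=\Gamma^q$, take $\gamma'=\Gamma/n\le1/A$. By Theorem 1, both are within $C(Q/n)^{1/4}$ of $\mathcal N(0,2v_x/N)$ for every $x$. In each case the two laws are within $\varepsilon/2$ of each other. ∎

**Remark.** The hard instances are strongly convex, so each one satisfies the classical normality theorem. The failure is one of uniformity.

### 2.5 Proof sketch

*Large steps.* Let $w$ be the radius of the set where $f\le f(\theta^*)+C\gamma$. In units of $w$ for space and $w^2/\gamma^2$ for time, every problem in the class has unit noise and a confining drift. The chain therefore mixes within $O(\gamma^{-2})$ steps. The delicate point is that its long-run variance must not degenerate, although the chain need not be reversible. We prove this by steering the chain to a point away from its mean at bounded entropy cost.

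*Small steps.* The deviation $\delta$ from the noiseless path is $O(\gamma\sqrt N)$. Bounding the Taylor remainder by $\|\delta\|^2$ gives $q=4$. For $k\ge4$, convexity improves this. A nonnegative Hessian with bounded second derivatives must vary slowly where it is small. So the remainder is controlled by the energy that SGD dissipates, and the total dissipation is bounded by the injected noise. This gives $q=3$.

*Lower bound.* We add an unknown linear term of size $Q^{-1/2}$ to a weak quadratic plus a quartic. Detecting this term takes order $Q$ samples. It moves the iterates to a region of higher curvature and changes their spread by a constant factor.

## 3. Configuring the Threads

Outside the window, the threads can produce both the estimate and its interval within the original budget. The two sides of the window call for different trees.

**Corollary 4.** *Let $T\ge2$ be fixed and $N\to\infty$.*

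*(a) Suppose $\gamma\le\gamma_0$ and $\gamma\sqrt N\to\infty$. Run HiGrad with constant step size $\gamma$, its optimal weights, and a fixed tree with $T$ threads, with burn-in and segment lengths proportional to $N$. Let $\widehat\theta$ and $\mathrm{SE}_x$ be its estimator and standard error. For $x\sim\mathcal N(0,I_d)$, uniformly over $\mathcal P_2$,*
$$x^\top(\widehat\theta-\theta_\gamma)/\mathrm{SE}_x\Rightarrow t_{T-1}.$$

*(b) Suppose $k\ge3$, $\Gamma\ge1$ and $\Gamma^q/N\to0$. Run $T$ independent threads of length $N/T$ with step size $T\gamma$. Let $\widehat\theta$ be the mean of their outputs and $\mathrm{SE}_x$ the usual standard error. Let $\bar\theta$ come from an independent run of (1). Uniformly over $\mathcal P_k$ and $x\ne0$,*
$$\frac{x^\top(\widehat\theta-\theta^\dagger)}{\mathrm{SE}_x}\Rightarrow t_{T-1},\qquad \frac{x^\top(\widehat\theta-\bar\theta)}{\sqrt2\,\mathrm{SE}_x}\Rightarrow t_{T-1}.$$

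*Proof.* Take any sequence of problems. In (a), $\varrho_x^2\gamma^2N\to\infty$ in probability. By Theorem 2 and the Cramér–Wold device, the standardized segment averages converge to independent standard normals. The HiGrad statistic is a scale-invariant, almost everywhere continuous function of these averages. It has law $t_{T-1}$ when they are exactly independent standard normals (Su and Zhu, 2023, Section 2.6).

In (b), all runs have horizon $\Gamma$. By Theorem 1, their predictions are asymptotically normal with common center $x^\top\theta^\dagger$. The variance is $Tv_x/N$ for each thread and $v_x/N$ for $\bar\theta$. ∎

In (a), $\gamma$ may exceed $N^{-1/2}$ by an arbitrarily slowly growing factor. In (b), suppose the problem is fixed, $\nabla^2f(\theta^*)\succ0$, and $\Gamma$ grows polynomially in $N$. Then $\theta^\dagger-\theta^*$ is exponentially small in $\Gamma$, so the same interval is a confidence interval for $x^\top\theta^*$.

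## 4. Extensions

**Generalized linear models.** In regression, flat directions usually carry little noise, and Assumption 2 can fail. Consider instead
$$f(\theta,Z)=b(X^\top\theta)-YX^\top\theta .$$
Assume that $b$ is convex, with four continuous derivatives bounded by $A$. Assume also that
$$\|X\|\le1,\qquad|Y|\le A,\qquad\operatorname{Var}(Y\mid X)\ge1/A,\qquad f(\theta_0)-\inf f\le A.$$
The dimension is arbitrary, the design may be singular, and the model may be misspecified. Logistic regression is an example.

**Theorem 5.** *For such a model, if $1/N\le\gamma\le1/A$ and $v_x>0$, then*
$$d_K\Big(\sqrt{N/v_x}\;x^\top(\bar\theta-\theta^\dagger)\Big)\le C\Big(\frac{\Gamma^3}N\Big)^{1/4}+C\Big(\frac{\Gamma^3\|x\|^2}{Nv_x}\Big)^{1/2}.$$

Corollary 4(b) therefore holds for these models whenever the right side tends to zero.

**Decaying step sizes.** Su and Zhu (2023) use $\gamma_j=c_1(j+c_2)^{-\alpha}$ and average all iterates. In a flat direction, the large early steps are never forgotten. For a prescribed test point, this makes every exponent hard.

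**Theorem 6.** *Fix $k\ge2$, $c_1>0$, $c_2\ge0$ and $\alpha\in(1/2,1)$. Define $F_x$ using these step sizes and $\bar\theta=N^{-1}\sum_{j\le N}\theta_j$. There are $A,c>0$ such that the following holds for all large $N$ and all $\varepsilon\le1/64$. Estimating $F_{(0,1)}$ with expected Kolmogorov error at most $\varepsilon$, over the two-dimensional problems in $\mathcal P_k$, requires at least $cN/\varepsilon^2$ samples.*

Full reruns attain this order.

## 5. Discussion and Future Work

The step size decides whether the variability of SGD can be learned more cheaply than by repetition. Our uniform intervals cover a rerun or a deterministic near-minimizer, since $\theta^*$ need not be unique in the class.

Several questions remain. For large steps, our upper bound averages over the test point, needs a smooth noise density, and has constants that grow very quickly with $A$. Outside the window, the two bounds in Theorem 3 differ in their dependence on $\varepsilon$. We also do not claim that the exponent in Theorem 5 is optimal within generalized linear models.

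## Appendix A. Proofs for Small Steps

We prove Theorems 1 and 5 together. Let $|u|=\|u\|$ for Theorem 1. For Theorem 5, let $|u|=(\mathbb E(u^\top X)^2)^{1/2}\le\|u\|$ and $q=3$. In both cases, $\mathbb E\|\xi\|^2\le C$ and $f(\theta_0)-\inf f\le C$. We use the elementary bound
$$d_K(Y+R)\le d_K(Y)+2(\mathbb E|R|)^{1/2}. \tag{4}$$

### A.1 Basic inequalities

**Lemma 7.** *For any $\theta,\delta,u$, set*
$$r=\nabla f(\theta+\delta)-\nabla f(\theta)-\nabla^2f(\theta)\delta,\qquad D=\delta^\top(\nabla f(\theta+\delta)-\nabla f(\theta)).$$
*Then:*

1. $c|u|^2\le u^\top\Sigma(\theta)u\le C|u|^2$ *and* $\mathbb E|u^\top\xi(\theta)|^3\le C\|u\||u|^2$.
2. $\mathbb E\big(u^\top(\xi(\theta+\delta)-\xi(\theta))\big)^2\le C|u|^2\|\delta\|^2$.
3. $\|\nabla^2f(\theta)u\|\le C|u|$ *and* $\|(\nabla^2f(\theta+\delta)-\nabla^2f(\theta))u\|\le C|u|\|\delta\|$.
4. $|u^\top r|\le C|u|\|\delta\|^2$. *If $q=3$, then also* $|u^\top r|\le C|u|\|\delta\|\sqrt D$.

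*Proof.* Parts 1–3 are immediate on $\mathcal P_k$. For a generalized linear model, they follow from $u^\top g=(b'(X^\top\theta)-Y)\,u^\top X$ and $\nabla^2f(\theta)=\mathbb E\, b''(X^\top\theta)XX^\top$. The variance lower bound comes from conditioning on $X$. Part 3 implies the first bound in part 4.

For the second bound, recall Glaeser's (1963) inequality: if $\varphi\ge0$ and $|\varphi''|\le M$ on $\mathbb R$, then $\varphi'(0)^2\le2M\varphi(0)$. It holds because $\varphi(0)+s\varphi'(0)+Ms^2/2\ge0$ for all $s$. Apply it to $\varphi(s)=\delta^\top\nabla^2f(y+su)\delta$. In both settings we may take $M=A|u|^2\|\delta\|^2$, so
$$\big(\nabla^3f(y)[u,\delta,\delta]\big)^2\le2A|u|^2\|\delta\|^2\,\delta^\top\nabla^2f(y)\delta .$$
The claim follows from Cauchy–Schwarz and the identities
$$u^\top r=\int_0^1(1-s)\nabla^3f(\theta+s\delta)[u,\delta,\delta]\,ds,\qquad D=\int_0^1\delta^\top\nabla^2f(\theta+s\delta)\delta\,ds.\qquad∎$$

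### A.2 Linearization

Let $\theta_j^\circ$ be noiseless gradient descent from $\theta_0$, with tail average $\bar\theta^\circ$. Put $\delta_j=\theta_j-\theta_j^\circ$ and $H_j=\nabla^2f(\theta_j^\circ)$. Let $r_j,D_j$ be the quantities of Lemma 7 at $(\theta_j^\circ,\delta_j)$. Write $\xi_j(\cdot)$ for the noise of $Z_j$.

We have $\delta_j=\tilde\delta_{j-1}-\gamma\xi_j(\theta_{j-1})$, where $\tilde\delta_j=\delta_j-\gamma(\nabla f(\theta_j)-\nabla f(\theta_j^\circ))$. Co-coercivity of $\nabla f$ and $\gamma A\le1$ give $\|\tilde\delta_j\|^2\le\|\delta_j\|^2-\gamma D_j$. Hence
$$\|\delta_j\|^2+\gamma\sum_{i<j}D_i\le\gamma^2\sum_{i\le j}\|\xi_i(\theta_{i-1})\|^2-2\gamma\sum_{i\le j}\tilde\delta_{i-1}^\top\xi_i(\theta_{i-1}).$$
Taking expectations gives $\mathbb E\|\delta_j\|^2\le C\gamma^2N$. The last term is then a martingale with $L^2$ norm at most $C\gamma^2N$. By Doob's inequality,
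$$\mathbb E\max_{j\le N}\|\delta_j\|^2\le C\gamma^2N,\qquad\mathbb E\sum_{j<N}D_j\le C\gamma N. \tag{5}$$

Define $p_N=\gamma x$ and $p_{j-1}=(I-\gamma H_{j-1})p_j+\gamma x\mathbf 1\{j-1>N/2\}$. Then $\|p_j\|\le\Gamma\|x\|$. Since
$$\delta_j=(I-\gamma H_{j-1})\delta_{j-1}-\gamma\big(\xi_j(\theta_{j-1})+r_{j-1}\big),$$
telescoping $p_j^\top\delta_j$ gives
$$x^\top(\bar\theta-\bar\theta^\circ)=-\frac2N\sum_{j=1}^Np_j^\top\big(\xi_j(\theta_{j-1})+r_{j-1}\big)=-\frac2N(S+R_1+R_2). \tag{6}$$
Here
$$S=\sum_jp_j^\top\xi_j(\theta^\circ_{j-1}),\qquad R_1=\sum_jp_j^\top\big(\xi_j(\theta_{j-1})-\xi_j(\theta^\circ_{j-1})\big),\qquad R_2=\sum_jp_j^\top r_{j-1}.$$

Let $s^2=\operatorname{Var}S$, which is comparable to $\sum_j|p_j|^2$ by Lemma 7(1). The sum $R_1$ is a martingale, so $\mathbb E|R_1|\le Cs\gamma\sqrt N$ by Lemma 7(2) and (5). If $q=4$, Lemma 7(4) gives $\mathbb E|R_2|\le Cs\sqrt N\gamma^2N$. If $q=3$, it gives
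$$\mathbb E|R_2|\le Cs\,\mathbb E\Big[\max_j\|\delta_j\|\Big(\sum_jD_j\Big)^{1/2}\Big]\le Cs\,\gamma^{3/2}N .$$
In both cases,
$$\mathbb E|R_1+R_2|\le Cs\,(\Gamma^q/N)^{1/2}. \tag{7}$$
The summands of $S$ are independent. The classical Berry–Esseen theorem and Lemma 7(1) give
$$d_K(S/s)\le C\Gamma\|x\|/s. \tag{8}$$

### A.3 Passing to the flow

Let $I_j=[(j-1)\gamma,j\gamma]$ and $P^2=\Gamma^{-1}\int_0^\Gamma|p|^2dt$, so that $P^2\asymp v_x$. The energy identity gives $\int_0^\Gamma\|\vartheta'\|^2\le C$, and hence $\int_0^\Gamma\|\vartheta'\|\le C\sqrt\Gamma$. Also $\|\vartheta'\|^2\le2A(f(\theta_0)-\inf f)\le C$.

The Euler error committed on $I_j$ is at most $A\gamma\int_{I_j}\|\vartheta'\|$, and gradient steps are nonexpansive. Therefore
$$\|\theta^\circ_{j-1}-\vartheta(t)\|+\|\theta^\circ_j-\vartheta(t)\|\le C\gamma\sqrt\Gamma\quad(t\in I_j),\qquad\|\bar\theta^\circ-\theta^\dagger\|\le C\gamma\sqrt\Gamma. \tag{9}$$

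The errors $e_j=p_j-p(j\gamma)$ satisfy $e_N=\gamma x$ and
$$e_{j-1}=(I-\gamma H_{j-1})e_j+\int_{I_j}\big(\nabla^2f(\vartheta(t))p(t)-H_{j-1}p(j\gamma)\big)dt-\gamma x\mathbf 1\{j-1=N/2\}.$$
By Lemma 7(3) and (9), the integrand has norm at most $C\gamma\sqrt\Gamma\,|p(t)|+A\int_{I_j}\|p'\|$. Moreover, $\|p'\|\le C|p|+\|x\|$ and $\|p\|\le\Gamma\|x\|$. Summing over $j$ gives
$$\|p_j-p(t)\|\le C\gamma\Gamma^{3/2}(P+\|x\|)\qquad(t\in I_j).$$
By Lemma 7(1)–(2), the standard deviations of $p_j^\top\xi(\theta^\circ_{j-1})$ and $p(t)^\top\xi(\vartheta(t))$ differ by at most $C\|p_j-p(t)\|+C\gamma\sqrt\Gamma|p(t)|$. The triangle inequality in $L^2(dt/\Gamma)$ now yields
$$\Big|\frac{2s}{\sqrt{Nv_x}}-1\Big|\le C\,\frac{\Gamma^{5/2}}N\Big(1+\frac{\|x\|}{\sqrt{v_x}}\Big). \tag{10}$$

Put $\kappa_1=(\Gamma^q/N)^{1/2}$ and $\kappa_2=(\Gamma^3\|x\|^2/(Nv_x))^{1/2}$. We may assume both are small. Then (10) is at most $C(\kappa_1+\kappa_2)$, and (8) is at most $C\kappa_2$. By (9), replacing $\bar\theta^\circ$ with $\theta^\dagger$ shifts the standardized variable by at most $C\kappa_2$. Combining these with (4), (6) and (7) bounds the distance to normality by $C(\sqrt{\kappa_1}+\kappa_2)$. This proves Theorem 5.

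For Theorem 1, multiply (3) by $\psi(t)=-\sin(2\pi t/\Gamma)$ and integrate by parts over $[\Gamma/2,\Gamma]$:
$$\frac\Gamma\pi\,x=\int_{\Gamma/2}^\Gamma\big(\psi\,\nabla^2f(\vartheta)+\psi'I\big)p\,dt.$$
Since $|p|=\|p\|$ and $\Gamma\ge1$, this gives $\|x\|\le\pi(A+2\pi)P$. Thus $v_x\ge c\|x\|^2$ and $\kappa_2\le C\kappa_1$. ∎

## Appendix B. Proofs for Large Steps

### B.1 Rescaling

Let $M\ge1$ be a constant fixed below, and define
$$w=\max\{\|\theta-\theta^*\|:f(\theta)\le f(\theta^*)+M\gamma\},\qquad h=\gamma^2/w^2 .$$
For $M\gamma<1$, Assumption 1 gives $\sqrt{2M\gamma/A}\le w\le2A$. So $\gamma^2/(4A^2)\le h\le A\gamma$, and we can make $h$ as small as needed by choosing $\gamma_0$.

Set $\eta_j=(\theta_j-\theta^*)/w$ and $U(\eta)=(f(\theta^*+w\eta)-f(\theta^*))/\gamma$. Then
$$\eta_j=\eta_{j-1}-h\nabla U(\eta_{j-1})-\sqrt h\,\xi_j .$$
The function $U$ is convex, and $U\ge U(0)=0$. By the definition of $w$, there is a unit vector $e$ with $U(e)\le M$, and $U(\eta)\ge M\|\eta\|$ whenever $\|\eta\|\ge1$. Also,
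$$h\|\nabla U\|^2=\|\nabla f\|^2\le2A\gamma U\le U. \tag{11}$$

Let $\mathsf P$ be the transition kernel. We use the following consequence of Assumption 2, the chain rule for relative entropy, and its convexity.

**(E)** If a predictable push $\sqrt h\,b_j$ is added at step $j$, then the law of the pushed path has relative entropy at most $A\sum_j\mathbb E\|b_j\|^2$ with respect to the original chain with the same initial law.

### B.2 Uniform mixing

Let $r(\eta)=\sqrt{1+\|\eta\|^2}$, $W=e^r$ and $l=\lceil1/h\rceil$.

**Lemma 8.** *We have $\mathsf P^jW\le e^{-hj}W+C$. There is a unique stationary law $\pi$, it satisfies $\pi W\le C$, and*
$$|\mathsf P^j\varphi(\eta)-\pi\varphi|\le Ce^{-chj}W(\eta)\qquad\text{whenever }|\varphi|\le W.$$

*Proof. Drift.* By convexity and (11),
$$\|\eta-h\nabla U(\eta)\|^2\le\|\eta\|^2-hU(\eta). \tag{12}$$
So the gradient step lowers $r$ by at least $hU/(2r)$, which is at least $hM/3$ when $\|\eta\|\ge1$.

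The function $r$ is 1-Lipschitz with Hessian at most $I$. The change $\Delta$ in $r$ caused by the noise therefore satisfies $|\Delta|\le\sqrt h\|\xi\|$ and $\mathbb E\Delta\le A^2h$. Using $e^\Delta\le1+\Delta+\Delta^2e^{|\Delta|}$, we get $\mathbb Ee^\Delta\le1+C_1h$, where $C_1$ depends only on $A$. Fix $M=3(C_1+1)$. Then $\mathsf PW\le e^{-h}W+Ch$, and iteration proves the first claim.

*Overlap.* We adapt the shift coupling of Feldman et al. (2018) and Altschuler and Talwar (2023). Suppose $\|\eta_0-\eta_0'\|\le\rho$. Drive both chains with the same samples. For $j<l$, add the push $a_j(\eta_{j-1}-\eta'_{j-1})$ to the second chain, where $a_j=1/(l+1-j)\le1/2$.

A stochastic gradient step of size $\gamma/(1-a_j)\le2/A$ is nonexpansive. Hence
$$\|\eta_j-\eta_j'\|\le(1-a_j)\|\eta_{j-1}-\eta'_{j-1}\|\le\rho(l-j)/l .$$
Each push has norm at most $\rho/l$, so by (E) their total entropy cost is at most $A\rho^2$. By the Bretagnolle–Huber inequality, the pushed and unpushed paths from $\eta_0'$ have total variation distance at most $1-e^{-A\rho^2}/2$.

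Condition on the first $l-1$ steps. With a common last sample, $\eta_l/\sqrt h$ and $\eta'_l/\sqrt h$ differ by at most $\rho\sqrt h$. Add an independent Gaussian vector with covariance $\sqrt h\,I$ to each. The resulting laws are within $\rho h^{1/4}$ in total variation. By Assumption 2 and Pinsker's inequality, this smoothing changes each law by at most $Ch^{1/4}$. So for $h$ small enough, depending on $\rho$,
$$\mathrm{TV}\big(\mathsf P^l(\eta_0,\cdot),\mathsf P^l(\eta_0',\cdot)\big)\le1-e^{-A\rho^2}/4 .$$

*Conclusion.* We use Harris' theorem in the following form (Hairer and Mattingly, 2011; Hairer et al., 2011). Suppose a kernel $\mathsf R$ satisfies $\mathsf RW\le aW+b$, with $W\ge1$ and $a<1$. Suppose also that $\mathrm{TV}(\mathsf R(\eta,\cdot),\mathsf R(\eta',\cdot))\le1-c'$ for all $\eta,\eta'$ in $\{W\le4b/(1-a)\}$. Then $\mathsf R$ has a unique stationary law $\pi$, and $|\mathsf R^m\varphi-\pi\varphi|\le C'\lambda^mW$ for $|\varphi|\le W$. The constants $C'$ and $\lambda<1$ depend only on $a,b,c'$.

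Apply this to $\mathsf R=\mathsf P^l$. Uniqueness makes $\pi$ stationary for $\mathsf P$. The drift bound gives $\pi W\le C$ and handles times that are not multiples of $l$. ∎

By (12) and stationarity, $\pi U\le2A^2$. Jensen's inequality gives $f(\theta_\gamma)-f(\theta^*)\le2A^2\gamma$.

The drift bound also gives $\mathbb E_\eta e^{r(\eta_j)-r(\eta)}\le C$, so $\mathbb E_\eta r(\eta_j)^m\le C_mr(\eta)^m$. Consequently, for $|\varphi|\le r^m$,
$$|\mathsf P^j\varphi-\pi\varphi|\le C_m\min\{r^m,\,e^{-chj}W\}. \tag{13}$$

### B.3 The long-run variance does not degenerate

Let $\mu$ be the mean of $\pi$, and set $G(\eta)=h\sum_{j\ge1}(\mathbb E_\eta\eta_j-\mu)$. By (13), $\|G\|\le Cr^2$. The process
$$S_j=h\sum_{i=1}^j(\eta_i-\mu)+G(\eta_j)-G(\eta_0) \tag{14}$$
is a martingale, and $\mathbb E_\eta\|S_j\|^4\le Cr(\eta)^8$ for $j\le2l$. Started from $\pi$, it has stationary increments. So $\operatorname{Cov}S_j=jh\Lambda$ for some matrix $\Lambda$.

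**Lemma 9.** $c\le\|\Lambda\|\le C$.

*Proof.* Taking $j=l$ gives the upper bound. For the lower bound, choose $z\in\{0,e\}$ with $\|z-\mu\|\ge1/2$, and note that $U(z)\le M$. Start the chain from $\pi$ and add the push $-h\kappa(\eta_{j-1}-z)$, where $\kappa\ge1$ is a constant and $h\kappa\le1/2$. Write $\mathbb P'$ for the law of the pushed path.

Convexity gives $\nabla U(\eta)^\top(\eta-z)\ge U(\eta)-M$. With (11), this yields
$$\|\eta-z-h\nabla U(\eta)-h\kappa(\eta-z)\|^2\le(1-h\kappa)\|\eta-z\|^2+2hM .$$
Hence $\mathbb E'\|\eta_j-z\|^2\le Ce^{-\kappa hj}+C/\kappa$, with $C$ independent of $\kappa$.

Take $m=\lceil\kappa/h\rceil$. By (14), $\mathbb E'\|S_m-mh(z-\mu)\|\le C\sqrt\kappa$, while $\|mh(z-\mu)\|\ge\kappa/2$. Fix $\kappa$ so large that the event $E=\{\|S_m\|\ge1\}$ has $\mathbb P'(E)\ge1/2$.

By (E), the relative entropy of the first $m$ steps is at most $C\kappa^3$. By data processing, it is at least $\mathbb P'(E)\log(1/\mathbb P(E))-\log2$. Thus $\mathbb P(E)\ge c$, and so $mh\operatorname{tr}\Lambda\ge c$. ∎

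### B.4 Proof of Theorem 2

Set $V=w^2\Lambda/h$. Take $\|x\|=1$ and $\sigma^2=x^\top\Lambda x$, so that $\sigma^2\asymp\varrho_x$ by Lemma 9. We may assume that $\varrho_x^2\gamma^2n$ exceeds a large constant.

Since $\|\eta_0\|\le2A/w$, Lemma 8 bounds the total variation distance from $\pi$ after the burn-in by
$$C\exp\big(2A/w-c\gamma^2n/w^2\big)\le Ce^{-c'\gamma^2n},$$
where we used $w\le2A$. At this cost, we may start the root from $\pi$. Every segment is then marginally stationary.

Let $S^s$ be the martingale (14) at the end of segment $s$. The variable in the theorem equals
$$\sigma^{-1}\sum_sa_s(n_sh)^{-1/2}x^\top S^s+R,\qquad\mathbb E|R|\le C_J(\sigma^2nh)^{-1/2}.$$
Cut each segment into blocks of between $l$ and $2l$ steps, and list the segments with parents before children. The block increments $D_i$ of the displayed sum are martingale differences with total variance one. They satisfy $\sum_i\mathbb ED_i^4\le C/(\sigma^4nh)$.

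The conditional variance of $D_i$ is $a_s^2(\sigma^2n_sh)^{-1}\varphi_i(\eta)$, where $\eta$ is the starting point of its block and $0\le\varphi_i\le Cr^4$. By (13),
$$|\mathsf P^j\varphi_i-\pi\varphi_i|\le Ce^{-chj/2}r^2W^{1/2}.$$
Since $r^6W^{1/2}\le CW$, the covariances of the $\varphi_i(\eta)$ along a segment decay geometrically in the block distance. The sum of all conditional variances therefore has standard deviation at most $C\sigma^{-2}(nh)^{-1/2}$.

The theorem of Heyde and Brown (1970) states that martingale differences with total variance one satisfy
$$d_K\Big(\sum_iD_i\Big)\le C\Big(\sum_i\mathbb ED_i^4+\operatorname{Var}\sum_i\mathbb E[D_i^2\mid\mathcal F_{i-1}]\Big)^{1/5}.$$
Together with (4), this gives the bound $C_J(\sigma^4nh)^{-1/5}$. The stated bound follows from $h\ge\gamma^2/(4A^2)$.

Finally, $\varrho_x\ge(x^\top e_1)^2/\|x\|^2$ for a top unit eigenvector $e_1$ of $V$. Since $4/5<1$ and $d\le2A^3$, we have $\mathbb E\varrho_x^{-2/5}\le C$ for Gaussian $x$. ∎

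## Appendix C. Proofs of the Lower Bounds

### C.1 A reduction

**Lemma 10.** *Consider problems indexed by $t\in[0,t_1]$ that share a loss and have $Z\sim\mathcal N(tQ^{-1/2}e,I)$, where $\|e\|=1$. Let $F^t$ be their rerun laws at a fixed test point, and suppose $\|F^0-F^{t_1}\|_\infty\ge1/4$. If a possibly randomized estimator has expected Kolmogorov error at most $\varepsilon\le1/64$ for all $t$, then it uses $B\ge Q/(64t_1\varepsilon)^2$ samples.*

*Proof.* Let $m=\lfloor1/(32\varepsilon)\rfloor\ge1/(64\varepsilon)$. By the triangle inequality, some $t,t'$ at distance $t_1/m$ satisfy $\|F^t-F^{t'}\|_\infty\ge8\varepsilon$. By Markov's inequality, the event $\{\|\widehat F-F^t\|_\infty<4\varepsilon\}$ has probability at least $3/4$ under $t$ and at most $1/4$ under $t'$. Pinsker's inequality then gives $B(t_1/m)^2/(2Q)\ge1/2$. ∎

### C.2 Proof of the lower bound in Theorem 3

We work in dimension one with $\theta_0=0$. By symmetry, $F_x(|x|u)=F_1(u)$, so it suffices to consider $x=1$.

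**Construction.** Set
$$h=\max\{\gamma^2,1/N\},\qquad\tau=Qh,\qquad w=\gamma/\sqrt{h\tau},\qquad\lambda=h/\gamma .$$
If $\gamma\ge N^{-1/2}$, then $Q=\gamma^{-2}$, $\tau=w=1$ and $\lambda=\gamma$. Otherwise $\Gamma^2\le Q\le N$, $\tau=Q/N$, $w=\Gamma/\sqrt Q$ and $\lambda=1/\Gamma$. In both cases,
$$Nh\ge1,\qquad\tau\le1,\qquad w\le1,\qquad\lambda\le w^{\min\{k,4\}-2}. \tag{15}$$

Let $K$ be a large absolute constant and $R=10K^2$. Choose a smooth even function $\varphi$ with $\varphi''(y)=y^2/K^3$ on $[-R,R]$, such that $\varphi''$ is nondecreasing in $|y|$ and eventually constant. Choose a smooth convex $\Psi$ that vanishes on $[-R,R]$, exceeds one outside $[-R-2,R+2]$, and has eventually constant second derivative. Put $\rho=w$ if $k\le3$ and $\rho=1$ if $k\ge4$. Define
$$f_0(\theta)=\frac\lambda2\theta^2+\frac{\lambda\rho^4}{w^2}\varphi(\theta/\rho)+\Psi(\theta),\qquad f(\theta,z)=f_0(\theta)-z\theta,\qquad Z\sim\mathcal N(tQ^{-1/2},1).$$
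By (15), the derivatives of $f_0$ of orders $2,\dots,k$ are bounded independently of $\gamma$ and $N$.

The rescaled iterates $\eta_j=\theta_j/w$ satisfy
$$\eta_j=\eta_{j-1}-h\big(U'(\eta_{j-1})-t\big)+\sqrt{h\tau}\,G_j ,$$
where the $G_j$ are independent standard normals and $U'(\eta)=f_0'(w\eta)/(\lambda w)$. For $\gamma\le1/A$,
$$1\le U''\le1/h,\qquad U''\le1+1/K\ \text{ on }[-K,K],\qquad U''\ge K\ \text{ on }[K^2,\infty).$$
Let $t_1=U'(R)=R+R^3/(3K^3)$. For $t\in[0,t_1]$, the minimizer of the objective $f$ lies in $[0,wR]$ and also minimizes $f-\Psi$. Hence $f-\min f\ge\Psi$. All these problems therefore lie in $\mathcal P_k$ once $A$ is large. In the rest of this subsection, $C$ is absolute and does not depend on $K$.

**Two estimates.** Let $\eta_j^\circ$ be the noiseless path and $\delta_j=\eta_j-\eta_j^\circ$. Then $\mathbb E[\delta_j^2\mid\text{past}]\le(1-h)\delta_{j-1}^2+h$. So $\mathbb E\delta_j^2\le1$, and $\delta_m^2+h(i-m)$ is a nonnegative supermartingale for $m\le i$. The event $E_{j,i}=\{\max_{j\le m\le i}|\delta_m|>K\}$ therefore satisfies
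$$\mathbb P(E_{j,i})\le(1+h(i-j))/K^2. \tag{16}$$

The tail average $\bar\eta$ has derivatives
$$\frac{\partial\bar\eta}{\partial G_j}=\frac{2\sqrt{h\tau}}N\sum_{\substack{j\le i\le N\\ i>N/2}}\Pi_{j,i},\qquad\Pi_{j,i}=\prod_{m=j}^{i-1}\big(1-hU''(\eta_m)\big)\in[0,(1-h)^{i-j}].$$
Put $\nu^2=\tau/(Nh)$. Recall the Gaussian Poincaré inequality $\operatorname{Var}Y\le\sum_j\mathbb E(\partial Y/\partial G_j)^2$. It shows that if all the inner sums have $L^2$ norm at most $\beta/h$, then the variance is at most $4\beta^2\nu^2$.

**The spread at $t=0$.** Here $\eta_j^\circ=0$. Let $Y$ be the tail average driven by the same $G_j$ when $U'(\eta)=\eta$. It is Gaussian. For $N/2<j\le3N/4$, its inner sum is at least $(1-e^{-1/4})/h$. So $\operatorname{Var}Y\ge c_0^2\nu^2$ for an absolute $c_0>0$. Also,
$$0\le(1-h)^m-\Pi_{j,j+m}\le(1-h)^{m-1}\big(hm/K+\mathbf 1_{E_{j,j+m}}\big).$$
By (16), the $L^2$ norms of these differences sum to at most $C/(hK)$. The Poincaré inequality gives $\operatorname{Var}(\bar\eta-Y)\le C\nu^2/K^2$.

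**The spread at $t=t_1$.** Now $0\le R-\eta_j^\circ\le(1-h)^jR$, so $\eta_j^\circ\ge2K^2$ for $j\ge N/4$. For these $j$,
$$\Pi_{j,i}\le e^{-hK(i-j)}+(1-h)^{i-j}\mathbf 1_{E_{j,i}} .$$
For $j<N/4$, use $\Pi_{j,i}\le\Pi_{N/4,i}$. By (16), every inner sum has $L^2$ norm at most $C/(hK)$. Hence $\operatorname{Var}\bar\eta\le C\nu^2/K^2$.

**Separation.** Take $u=c_0\nu/4$. For independent copies, $\mathbb P(Y-Y'>2u)\ge0.36$. Chebyshev's inequality gives
$$\mathbb P_0(\bar\eta-\bar\eta'>u)\ge0.36-C/K^2,\qquad\mathbb P_{t_1}(\bar\eta-\bar\eta'>u)\le C/K^2 .$$
For large $K$, these differ by at least $1/4$. Lemma 10 completes the proof. ∎

### C.3 Proof of Theorem 6

**Construction.** Write $\theta=(a,y)$ and $s^2=\sum_j\gamma_j^2<\infty$. Let $D\ge\max\{1,2\gamma_1\}$ and $\theta_0=(2D,0)$. Let $\chi$ be smooth, even and convex, with $\chi(r)=r$ for $r\ge1$. Let $\psi$ be smooth and convex, equal to zero on $[0,3D]$ and eventually of slope four. Set
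$$f_0(\theta)=\chi(\|\theta\|)-a+\psi(\|\theta\|),\qquad f(\theta,z)=f_0(\theta)-z^\top\theta,\qquad Z\sim\mathcal N\big((0,tN^{-1/2}),I\big).$$
For $|t|\le\sqrt N$, these problems lie in $\mathcal P_k$, with $A$ depending on $D$ and $k$. We first analyze $t=0$.

On the ball of radius $D$ about $\theta_0$, we have $r:=\|\theta\|\in[D,3D]$ and $f_0=r-a=y^2/(r+a)$. There $\|\nabla f_0\|^2=2f_0/r$, and the recursion is
$$a_j=a_{j-1}+\gamma_j(Z_{j,1}+f_0/r),\qquad y_j=(1-\gamma_j/r)y_{j-1}+\gamma_jZ_{j,2}, \tag{17}$$
with $f_0$ and $r$ evaluated at $\theta_{j-1}$. Let $I_j$ indicate that $\theta_0,\dots,\theta_{j-1}$ lie in this ball, and let $E=\{I_j=1\text{ for all }j\}$.

**The first coordinate stays random.** When $I_j=1$, convexity gives
$$\mathbb E[\|\theta_j-\theta_0\|^2\mid\text{past}]\le\|\theta_{j-1}-\theta_0\|^2-\gamma_jf_0(\theta_{j-1})+2\gamma_j^2 .$$
Hence $\mathbb P(E^c)\le2s^2/D^2$ and $\mathbb E\sum_jI_j\gamma_jf_0/r\le2s^2/D$.

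By (17), $I_ja_{j-1}$ converges almost surely and in $L^2$ to a variable $L$. It is zero off $E$. On $E$, it lies in $[D,3D]$ and equals
$$2D+\sum_j\gamma_jZ_{j,1}+\sum_jI_j\gamma_jf_0/r.$$
For two independent runs, $L-L'\Rightarrow\mathcal N(0,2s^2)$ as $D\to\infty$. Fix $D$ so that
$$\mathbb P(E\cap E')\ge0.99,\qquad\mathbb P(E\cap E',\ L-L'>s/4)\ge0.4. \tag{18}$$

**Expansion of the second coordinate.** By (17),
$$\mathbb EI_jy_j^2\le(1-\gamma_j/(3D))\,\mathbb EI_{j-1}y_{j-1}^2+\gamma_j^2.$$
Since $\gamma_{j-1}/\gamma_j=1+o(\gamma_j)$, induction gives $\mathbb EI_jy_j^2=O(\gamma_j)$. On $E$, (17) also gives the identity
$$y_{j-1}=a_{j-1}Z_{j,2}+y_jZ_{j,1}+(y_{j-1}+y_j)\frac{f_0}r-\frac{a_jy_j-a_{j-1}y_{j-1}}{\gamma_j}.$$
Sum this over $j\le N$. On $E$, the last three terms are negligible:

- The second sums to a martingale with variance $O(N^{1-\alpha})$, after inserting $I_j$.
- The third is $O(y_{j-1}^2)$, so it sums to $O_{\mathbb P}(N^{1-\alpha})$.
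- The fourth sums to $O_{\mathbb P}(N^{\alpha/2})$, by summation by parts.

All three are $o_{\mathbb P}(\sqrt N)$. Let $\zeta_N=N^{-1/2}\sum_{j\le N}Z_{j,2}$. Approximate both $L$ and $I_ja_{j-1}$, for $j\ge m$, by $I_ma_{m-1}$ in $L^2$. Letting $N\to\infty$ and then $m\to\infty$ gives
$$\sqrt N\,\bar y=L\zeta_N+o_{\mathbb P}(1)\ \text{ on }E,\qquad(L,\zeta_N)\Rightarrow(L,\zeta),$$
where $\zeta$ is standard normal and independent of $L$.

**Separation.** Changing the law of the first $N$ samples from parameter $0$ to $t$ has likelihood ratio $\exp(t\zeta_N-t^2/2)$. By contiguity and Le Cam's third lemma, the expansion persists under $t$, and $(L,\zeta_N)\Rightarrow(L,\zeta+t)$. So on $E\cap E'=\{L,L'\ge D\}$, the variable $\sqrt N(\bar y-\bar y')$ has the limit
$$L\zeta-L'\zeta'+t(L-L').$$
Choose $u$ with $\mathbb P(|L\zeta-L'\zeta'|\ge u)\le0.01$, and set $t_1=8u/s$. By (18), the probability that $\sqrt N(\bar y-\bar y')>u$ has upper limit at most $0.02$ at $t=0$, and lower limit at least $0.39$ at $t=t_1$. Lemma 10 with $Q=N$ completes the proof. ∎
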